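# Simultaneous vehicle formation on a maneuvering target with no predetermined terminal time: Snell's law and the exact throttle threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine from which directions several vehicles can reach their positions around an unpredictably maneuvering target at one instant, which is not fixed in advance. The target has constant speed and bounded lateral acceleration, and its motion is measured exactly. The vehicles are faster than the target, have given throttle bounds, and may be given any finite lateral acceleration bound $A$. In every dimension $d\ge2$, we obtain a closed-form necessary and sufficient condition, consisting of one inequality for each pair of vehicles. For constant-speed vehicles it is Snell's law of refraction, with the target's track as the normal. When the condition holds, an explicit controller achieves exact simultaneous arrival, with terminal velocities within any given tolerance. When it fails by a margin $\beta$, no controller of finite energy does so for small tolerances, and the optimal worst-case position error has order $\beta^3/A^4$ for large $A$. Snell's law is also almost surely necessary for constant-speed vehicles with bounded steering when the target maneuvers according to the Singer model.

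## 1. Introduction

A simultaneous formation task has a spatial requirement and a temporal one: each vehicle must approach from its own direction, and all must arrive together. Wang, Chen and Zhang [1] meet both requirements for a moving target by making speed a control variable. Their tangential acceleration is unconstrained and their terminal time is assigned centrally. They leave open the problem with no predetermined terminal time over a communication graph. Since many vehicles can turn much more easily than they can change speed, we ask how much speed control this problem needs.

Two lines of earlier work are relevant.

*Timing by steering:* A constant-speed vehicle can adjust its arrival time by bending its path. This principle underlies cooperative proportional navigation [2], deviated pursuit [3] and circular guidance [4]. The recent distributed schemes [5, 6] obtain simultaneous arrival at fixed destinations, with bounded curvature in [5] and prescribed final headings in [6]. These works give no exact guarantee for a destination that maneuvers arbitrarily.

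*Pursuit of a maneuvering target:* Cockayne [7] characterized point capture of a curvature-constrained evader by one such pursuer in the plane. Recent feedback designs for one pursuer give directional capture using speed control [8], or capture within a positive radius at constant speed [9]. For teams, relative approach angles have been imposed in a linear-quadratic game [10]. We know of no characterization of the approach geometries for which exact simultaneity can be guaranteed.

*Contributions of this work:* We consider vehicles that are faster than a constant-speed target and measure its motion exactly.

(i) We give a necessary and sufficient condition for exact simultaneous arrival with sufficiently large but finite steering authority (Theorem 1). It yields the least throttle authority in closed form. Below that threshold, even unbounded steering of finite energy fails.

(ii) For constant speeds $V_i$, the condition is Snell's law (Corollary 1). Unless all vehicles approach along the target's track, they must approach in one plane and from one side of the track, at angles $\psi_i$ for which $\sin\psi_i/V_i$ is independent of $i$. Hence two vehicles cannot guarantee arrival from opposite sides, and three vehicles of equal speed cannot guarantee arrival from three prescribed distinct directions.

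(iii) Below the threshold, we determine the optimal position error for large $A$ up to constant factors (Theorem 2).

(iv) The controller needs one max-consensus over a strongly connected graph. We also show that Snell's law remains necessary against a random, nonadversarial target, and that the restriction disappears when the target's acceleration has a known Lipschitz constant (Section 4).

The proofs use several known ideas. Scaling the state by the remaining time comes from prescribed-time control [11], and [1] replaces time by a geometric clock. That a curved path permits timing corrections of both signs is used in [4] and emphasized in [6]. Evasion by comparing the orders at which two players act goes back to Pontryagin and Mishchenko [12].

*Notation:* $x\cdot y$ is the Euclidean inner product, $\|\cdot\|$ is the associated vector or operator norm, and $z_+=\max\{z,0\}$. The function $\mathrm{sat}_b$ clips a real number to $[-b,b]$. The index $0$ refers to the target.

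## 2. Formulation of the simultaneous formation problem

### 2.1. Dynamic modelling

A target and $n\ge2$ vehicles move in $\mathbb R^d$, $d\ge2$. The target obeys

$$
\dot x_0=v_0,\qquad \dot v_0=w,\qquad w\perp v_0,\qquad \|w\|\le a, \tag{1}
$$

where $a>0$. Its speed $V_0>0$ is constant. A *maneuver* is a measurable input $w$ of (1).

Vehicle $i$ has speed $V_i>0$ and unit heading $e_i$, and obeys

$$
\dot x_i=v_i=V_ie_i,\qquad \dot V_i=u_{V,i},\qquad V_i\dot e_i=u_{\theta,i}\perp e_i, \tag{2}
$$

with throttle bound $|u_{V,i}|\le b_i$ and steering bound $\|u_{\theta,i}\|\le A$. The case $b_i=0$ is a constant-speed vehicle. Its assigned position is $x_0+o_i$, where $o_i$ is a constant offset, and its position error is $r_i=x_i-x_0-o_i$.

A *strategy* assigns vehicle inputs on $[0,\infty)$ to every maneuver, in such a way that maneuvers agreeing almost everywhere on $[0,t]$ produce inputs agreeing almost everywhere on $[0,t]$. Thus a strategy may use all past and present information.

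A *pattern* is a list of terminal velocities $v^*=(v_0^*,\dots,v_n^*)$ with $\|v_0^*\|=V_0$ and $v_i^*=V_i^*e_i^*$, $V_i^*>V_0$. Because the target chooses its own heading, a pattern is prescribed up to rotation. The deviation of $v=(v_0,\dots,v_n)$ from the pattern is

$$
D(v)=\min_{G\in SO(d)}\ \max_{0\le l\le n}\|v_l-Gv_l^*\|.
$$

Initial states satisfy $r_i(0)\neq0$ and $V_i(0)=V_i^*$, and are otherwise arbitrary.

**Problem 1.** Given an initial state and a tolerance $\delta$, find $A<\infty$, $\bar t<\infty$ and a strategy such that, for every maneuver, there is a time $t_f\le\bar t$ with

$$
r_1(t_f)=\dots=r_n(t_f)=0,\qquad D(v(t_f))\le\delta. \tag{3}
$$

The pattern is *attainable* if this is possible for every initial state and every $\delta>0$.

The time $t_f$ may depend on the maneuver. The vehicles pass through their positions with nonzero relative velocity. We do not impose collision avoidance, and we allow earlier passes through the assigned positions.

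Throughout, we put

$$
V_-=\tfrac12\Big(V_0+\min_iV_i^*\Big),\qquad V_+=2\max_iV_i^*,\qquad m_-=V_--V_0,\qquad m_+=V_++V_0.
$$

### 2.2. Solvability criterion

For $V_i>V_0$, define

$$
g_i=\frac{e_i}{V_i-e_i\cdot v_0},\qquad P=I-\frac{v_0v_0^\top}{V_0^2}.
$$

On a collision course, $-g_i\cdot r_i$ is the time to go. Hence $Pg_i$ measures the sensitivity of the arrival time to a sideways displacement of the target. Put

$$
\beta_{ij}(v)=\frac{a\|P(g_i-g_j)\|-b_i\|g_i\|-b_j\|g_j\|}{\|g_i\|+\|g_j\|},\qquad
\beta=\max_{i\ne j}\beta_{ij}(v^*). \tag{4}
$$

Each $\beta_{ij}$ is continuous and invariant under rotations.

**Theorem 1.** *For the system (1)–(2), the pattern $v^*$ is attainable if and only if $\beta\le0$. More precisely:*

*(i) If $\beta\le0$ and $\delta>0$, Problem 1 is solvable with every sufficiently large $A$. If in addition all $b_i=0$, this also holds for $\delta=0$.*

*(ii) If $\beta>0$, there is $\delta_0>0$ with the following property. Take any initial state and any strategy that respects the throttle bounds and has locally square-integrable, possibly unbounded, steering inputs. Then there is a maneuver for which (3) with $\delta=\delta_0$ holds at no time.*

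*Proof.* See Section 3.3 for (i) and Appendix A for (ii). ∎

For a common throttle bound $b_i=b$, the criterion reads

$$
b\ \ge\ b^*:=a\max_{i\neq j}\frac{\|P(g_i-g_j)\|}{\|g_i\|+\|g_j\|}\bigg|_{v=v^*}. \tag{5}
$$

To describe the case without throttle, let $q_i=(v_i^*-v_0^*)/\|v_i^*-v_0^*\|$ be the approach direction of vehicle $i$, and let $\psi_i\in[0,\pi]$ be its angle with $v_0^*$. We call the line $\mathbb Rv_0^*$ the *track*.

**Corollary 1 (Snell's law).** *Let all $b_i=0$. A pattern is attainable if and only if either all $q_i$ lie on the track, or all $q_i$ lie in one open two-dimensional half-plane bounded by the track and*

$$
\frac{\sin\psi_1}{V_1^*}=\frac{\sin\psi_2}{V_2^*}=\dots=\frac{\sin\psi_n}{V_n^*}. \tag{6}
$$

*Proof.* We omit the stars. By Theorem 1, the pattern is attainable exactly when all $Pg_i$ coincide.

The vectors $v_i$ and $v_0$ have the same component normal to $q_i$, and its length is $V_0\|Pq_i\|$. Since $v_i\cdot q_i>0$, it follows that $v_i\cdot q_i=(V_i^2-V_0^2\|Pq_i\|^2)^{1/2}$. From $g_i=v_i/(v_i\cdot(v_i-v_0))$ we obtain

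$$
Pg_i=\frac{Pq_i}{v_i\cdot q_i}=\frac{k_i}{\sqrt{1-V_0^2\|k_i\|^2}},\qquad k_i=\frac{Pq_i}{V_i}.
$$

This function of $k_i$ is injective. The condition is therefore $k_1=\dots=k_n$, and $\|k_i\|=\sin\psi_i/V_i$. ∎

**Remark 1.** Equation (6) also says that all vehicles have the same lead angle, that is, the same angle between $v_i^*$ and $q_i$. Vehicles of equal speed can use at most two directions, at angles $\psi$ and $\pi-\psi$. Conversely, any finite set of directions in one open half-plane bounded by the track is attainable if the speeds are chosen large enough and proportional to $\sin\psi_i$.

### 2.3. Error below the threshold

With $\inf\emptyset=\infty$, define the optimal worst-case error

$$
J_\delta(A)=\inf_{\text{strategies}}\ \sup_{w}\ \inf\Big\{\max_i\|r_i(t)\|:\ t\ge0,\ D(v(t))\le\delta\Big\}.
$$

**Theorem 2.** *Let $\beta>0$ and $0<\delta\le\delta_0$, with $\delta_0$ as constructed for Theorem 1. For every initial state and all sufficiently large $A$,*

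$$
c\,\frac{\beta^3}{A^4}\ \le\ J_\delta(A)\ \le\ C\,\frac{\beta^3}{A^4},
$$

*where $c,C>0$ depend only on $V_0$, $V_-$ and $V_+$.*

*Proof.* See Section 3.3 for the upper bound and Appendix A for the lower bound. ∎

**Remark 2.** The exponents have a simple explanation. During the last $h$ time units, the target can create a mismatch of order $\beta h^2$ that neither the throttles nor a change of $t_f$ can remove. Steering moves a vehicle along its heading by only $O(A^2h^3)$. The target therefore prevails when $h$ is of order $\beta/A^2$ or smaller, and at that scale the mismatch has order $\beta^3/A^4$.

## 3. Control design

**Algorithm 1.** The design has three parts.

(i) All vehicles run the same countdown clock, whose rate responds to the target's maneuver.

(ii) Each throttle cancels the longitudinal effect of the maneuver that the clock does not absorb.

(iii) Steering holds each vehicle near a short circular arc that ends at its assigned position.

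In this section and in Appendix B, the constants in $O(\cdot)$ are independent of $A$, time, the maneuver and the initial state.

### 3.1. Stabilization of a scaled cascade

Let $X\in\mathbb R$, and let $Y,\Phi,U$ belong to a Euclidean space with a chosen unit vector $\nu$. Consider

$$
X'=3X-\tfrac12\|\Phi\|^2+\Delta_1,\qquad Y'=2Y+\Phi+\Delta_2,\qquad \Phi'=\Phi+U+\Delta_3, \tag{7}
$$

where the prime denotes $d/ds$ and $\Delta=(\Delta_1,\Delta_2,\Delta_3)$ is a disturbance. Put

$$
\chi=(\tilde X,\tilde Y,\tilde\Phi)=\big(X-\tfrac16,\ Y+\tfrac12\nu,\ \Phi-\nu\big)
$$

and choose

$$
U=-\nu+\big(64\tilde X+27\,\nu\cdot\tilde Y-9\,\nu\cdot\tilde\Phi\big)\nu-(I-\nu\nu^\top)(9\tilde Y+5\tilde\Phi). \tag{8}
$$

**Lemma 1.** *There is an absolute constant $\kappa\in(0,1/100)$ with the following property. Suppose that $\|\chi(0)\|\le\kappa$, and that $\|\Delta\|\le\kappa$ as long as $\|\chi\|\le1/100$. Then $\|\chi\|\le1/100$ and $\|U\|\le2$ for all $s\ge0$.*

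*Proof.* The closed loop is

$$
\chi'=\mathcal H\chi-\big(\tfrac12\|\tilde\Phi\|^2,0,0\big)+\Delta.
$$

The matrix $\mathcal H$ is the orthogonal direct sum of the first block below and one copy of the second for each direction normal to $\nu$:

$$
\begin{pmatrix}3&0&-1\\0&2&1\\64&27&-8\end{pmatrix},\qquad
\begin{pmatrix}2&1\\-9&-4\end{pmatrix}.
$$

Their characteristic polynomials are $(z+1)^3$ and $(z+1)^2$. Hence $\|e^{\mathcal Hs}\|\le C_1e^{-s/2}$ for an absolute constant $C_1\ge1$.

Set $\rho_1=1/(100C_1)$ and $\kappa=\rho_1/(6C_1)$. As long as $\|\chi\|\le\rho_1$, variation of constants gives

$$
\|\chi(s)\|\le C_1\kappa+2C_1\big(\tfrac12\rho_1^2+\kappa\big)=0.51\rho_1.
$$

Thus $\|\chi\|$ never reaches $\rho_1$. Finally, $\|U\|\le1+71\|\chi\|\le2$. ∎

### 3.2. Common clock and steering law

Let $Q(t)\in SO(d)$ solve

$$
\dot Q=\Omega Q,\qquad \Omega=\frac{wv_0^\top-v_0w^\top}{V_0^2},\qquad Q(0)v_0^*=v_0(0). \tag{9}
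$$

We have $\|\Omega\|\le a/V_0$ and $\Omega v_0=w$, so $Qv_0^*=v_0$ at all times. Define the reference quantities

$$
\bar e_i=Qe_i^*,\qquad \bar v_i=V_i\bar e_i,\qquad \bar m_i=V_i-e_i^*\cdot v_0^*.
$$

Put $K=A/(2V_+)$ and $\varepsilon=\sqrt{\kappa/6}$. From a time $t_0$ on, the vehicles run the clock

$$
\dot\tau=-1+\lambda\tau,\qquad \tau(t_0)=\varepsilon/K. \tag{10}
$$

The signal $\lambda$ will be chosen later. It determines the *throttle demands*

$$
f_i=\bar e_i\cdot w-\lambda\bar m_i.
$$

Let $\zeta_i(t)\in\mathbb R^d$ be an absolutely continuous correction, also chosen later. For vehicle $i$, fix a unit vector $\nu\perp e_i^*$. When $e_i\cdot\bar e_i>0$, define $X\in\mathbb R$ and $Y,\Phi\perp e_i^*$ by

$$
\begin{aligned}
y:=Q^\top\big[r_i+\tau(\bar v_i-v_0)-\zeta_i\big]&=V_i^*\big(K^2\tau^3X\,e_i^*+K\tau^2Y\big),\\
Q^\top e_i&=\sqrt{1-K^2\tau^2\|\Phi\|^2}\;e_i^*+K\tau\Phi .
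\end{aligned} \tag{11}
$$

With $U$ given by (8), the steering law is

$$
u_{\theta,i}=V_iK\,(I-e_ie_i^\top)\,QU. \tag{12}
$$

The next lemma brings each vehicle into the region where this law applies.

**Lemma 2.** *Let $K$ be sufficiently large and $h=72V_+/(m_-K)$. Vehicle $i$ has a strategy with constant speed $V_i^*$ and $\|u_{\theta,i}\|\le A$ with the following property. At every positive multiple $t_0$ of $h$ with $t_0\ge4\|r_i(0)\|/m_-$, the coordinates (11) with $\tau=\varepsilon/K$ and $\zeta_i=0$ are defined, and $\|\chi\|=O(1/K)$. The case $r_i(0)=0$ is allowed.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let the vehicles follow Lemma 2 until a common time $t_0$ as in that lemma, and then apply (12). Suppose that $|u_{V,i}|\le b_i$ and that, for a constant $\Lambda$ independent of $K$,*

$$
|\lambda|\le\Lambda,\qquad \|\zeta_i(t_0)\|\le\Lambda K^{-2},\qquad \|\dot\zeta_i\|\le\Lambda\tau,
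$$

$$
\big|\tau(u_{V,i}-f_i)-\bar e_i\cdot\dot\zeta_i\big|\le\tfrac14\kappa V_-K^2\tau^2. \tag{13}
$$

*Then, for all large $K$, the clock reaches zero at a time $t_f\le t_0+2\varepsilon/K$, the steering bound holds, and*

$$
r_i(t_f)=\zeta_i(t_f),\qquad e_i(t_f)=Q(t_f)e_i^*,\qquad |V_i(t_f)-V_i^*|\le2\varepsilon b_i/K. \tag{14}
$$

*Proof.* For large $K$ we have $|\lambda\tau|\le1/2$, so $\dot\tau\le-1/2$. This gives the bounds on $t_f$ and on the speeds. It also gives $K\tau\le\varepsilon$, $V_i\le V_+$ and $V_i/V_i^*=1+O(1/K)$.

Write $\phi=K\tau\Phi$. Differentiating (11) and using (12), we find

$$
\begin{aligned}
\dot y&=V_i(Q^\top e_i-e_i^*)+Q^\top F-Q^\top\Omega Q\,y,\\
\dot\phi&=K\big(U-(\phi\cdot U)\phi\big)+O(1),
\end{aligned}
$$

where

$$
F=\tau\big[\lambda(\bar v_i-v_0)+u_{V,i}\bar e_i+V_i\Omega\bar e_i-w\big]-\dot\zeta_i .
$$

Here $\|F\|=O(\tau)$. Since $\Omega$ is skew-symmetric,

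$$
\bar e_i\cdot F=\tau(u_{V,i}-f_i)-\bar e_i\cdot\dot\zeta_i,
$$

which is the quantity bounded in (13).

Use $s=\ln(\tau(t_0)/\tau)$ as the independent variable, so that $dt/ds=\tau/(1-\lambda\tau)$. With $\Pi=I-e_i^*e_i^{*\top}$,

$$
X'=3X+\frac{e_i^*\cdot\dot y}{V_i^*K^2\tau^2(1-\lambda\tau)},\qquad
Y'=2Y+\frac{\Pi\dot y}{V_i^*K\tau(1-\lambda\tau)},\qquad
\Phi'=\Phi+\frac{\dot\phi}{K(1-\lambda\tau)}.
$$

This has the form (7). While $\|\chi\|\le1/100$, we have $\|\Phi\|\le1.01$, $\|U\|\le2$ and $\|y\|=O(K\tau^2)$, and the coordinates remain defined. The disturbance then has three parts.

- The term $(\phi\cdot U)\phi$ and the remainder in $|\sqrt{1-z}-1+z/2|\le z^2/2$, with $z=\|\phi\|^2$, together contribute at most $3\varepsilon^2=\kappa/2$.
- The component $\bar e_i\cdot F$ contributes at most $\kappa/4$, by (13).
- The normal component of $F$, the rotation terms, and the factors $V_i/V_i^*$ and $(1-\lambda\tau)^{-1}$ contribute $O(1/K)$.

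Hence $\|\Delta\|\le\kappa$ for large $K$. The value $\zeta_i(t_0)$ changes the initial $\chi$ by $O(1/K)$, so Lemma 2 gives $\|\chi(0)\|\le\kappa$.

By Lemma 1, $X$, $Y$ and $\Phi$ remain bounded, and $\|u_{\theta,i}\|\le2V_+K=A$. Letting $\tau\to0$ in (11) proves (14). ∎

### 3.3. Throttle design

For a parameter $\sigma\ge0$, choose

$$
\lambda=\max_i\frac{\bar e_i\cdot w-b_i-\sigma}{\bar m_i},\qquad u_{V,i}=\mathrm{sat}_{b_i}(f_i), \tag{15}
$$

$$
\zeta_i(t_0)=0,\qquad
\dot\zeta_i=\begin{cases}0,&\tau>\tau_*,\\ \tau(u_{V,i}-f_i)\bar e_i,&\tau\le\tau_*,\end{cases}
\qquad \tau_*=\frac{4\sigma}{\kappa V_-K^2}. \tag{16}
$$

Take $t_0$ to be the first time allowed by Lemma 2 for all vehicles, and set all inputs to zero after $t_f$.

**Theorem 3.** *Suppose that $\beta_{ij}(v^*)\le\sigma$ for all $i\ne j$, with strict inequality whenever $b_i+b_j>0$. For all large $A$, Lemma 2 followed by (10), (12), (15) and (16) defines a strategy. For every maneuver it gives*

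$$
t_f\le\frac{4\max_i\|r_i(0)\|}{m_-}+O(1/A),\qquad
\|r_i(t_f)\|\le\frac{256V_+^4}{\kappa^2V_-^2}\,\frac{\sigma^3}{A^4},\qquad
D(v(t_f))\le\frac{2\varepsilon\max_ib_i}{K}.
$$

*Proof.* There are three steps.

*Step 1. The pairwise inequalities persist.* Equations (15) form a closed differential equation for $(V_1,\dots,V_n)$. It is measurable in time and Lipschitz near the initial speeds. For large $K$, it has a unique solution on $[t_0,t_0+2\varepsilon/K]$, which depends causally on $w$.

On this interval $|V_i-V_i^*|\le2\varepsilon b_i/K$. Thus $\bar m_i\ge m_-$, and $\lambda$ is bounded independently of $K$. Moreover,

$$
\beta_{ij}(v_0,\bar v_1,\dots,\bar v_n)\le\sigma. \tag{17}
$$

If $b_i+b_j>0$, this follows from strictness, continuity and rotation invariance. If $b_i=b_j=0$, the left side is constant.

*Step 2. One clock serves all vehicles.* Let $\bar g_i=\bar e_i/\bar m_i$. The values of $\lambda$ for which $|f_i|\le b_i+\sigma$ form an interval with center $\bar g_i\cdot w$ and radius $(b_i+\sigma)\|\bar g_i\|$. By (17),

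$$
|(\bar g_i-\bar g_j)\cdot w|\le a\|P(\bar g_i-\bar g_j)\|\le(b_i+\sigma)\|\bar g_i\|+(b_j+\sigma)\|\bar g_j\|.
$$

The intervals therefore meet pairwise, so their largest left endpoint belongs to all of them. That endpoint is the $\lambda$ in (15). Consequently $|u_{V,i}-f_i|\le\sigma$.

*Step 3. Terminal error.* For $\tau\le\tau_*$, the left side of (13) is zero. For $\tau>\tau_*$, it is at most $\sigma\tau\le\frac14\kappa V_-K^2\tau^2$. Also $\|\dot\zeta_i\|\le\sigma\tau$, so Lemma 3 applies. Since $\dot\tau\le-1/2$, we get $\|\zeta_i(t_f)\|\le\sigma\tau_*^2$. The stated bounds follow from (14). ∎

*Proof of the upper bound in Theorem 2.* Apply Theorem 3 with $\sigma=2\beta$. ∎

*Proof of Theorem 1(i).* If $\beta<0$, or if $\beta=0$ and all $b_i=0$, apply Theorem 3 with $\sigma=0$.

In the remaining case we perturb the pattern. A velocity is recovered continuously from its vector $g_i$ by

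$$
v_i=\frac{(1+g_i\cdot v_0^*)\,g_i}{\|g_i\|^2}.
$$

For each $i$ with $b_i>0$, replace $g_i$ by $g_i+z_iv_0^*$, where $z_i\ne0$ is small and $z_i\,g_i\cdot v_0^*\ge0$. This preserves $Pg_i$ and strictly increases $\|g_i\|$.

The new pattern satisfies the hypothesis of Theorem 3 with $\sigma=0$, and it can be chosen within $\delta/2$ of $v^*$. Only vehicles with $b_i>0$ have new speeds. They first reach those speeds in straight flight, which takes a fixed finite time. Theorem 3 for the new pattern then gives (3) for large $A$. ∎

**Remark 3.** The throttle law uses the current target acceleration. Without throttle, the inputs depend on the maneuver only through the continuous signals $x_0$, $v_0$, $Q$, $\tau$ and $\zeta_i$. For a pattern obeying Snell's law, with $\sigma=0$, we have $\lambda=\bar g_i\cdot w$ for every $i$. The target then shifts the arrival time, but it shifts it equally for all vehicles.

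## 4. Extensions to communication graphs and other maneuvers

### 4.1. Communication graphs

Suppose that every vehicle measures its own state and the target's motion. Suppose also that the vehicles share a time base and the design data, including $Q(0)$. Each vehicle can then integrate its own copy of (9), (10) and (15).

Only $t_0$ remains to be agreed. As in [5, 6], a max-consensus suffices. On a strongly connected directed graph, $n-1$ synchronous rounds give every vehicle the number $\max_i\|r_i(0)\|$. The vehicles take as $t_0$ the first time allowed by Lemma 2 after these rounds, and they need no further messages.

The negative results already allow centralized strategies. Theorems 1 and 2 therefore hold under this information structure on every strongly connected graph.

### 4.2. Random and smooth maneuvers

Consider the Singer model [13], written in the target's frame:

$$
w=Q\omega,\qquad d\omega=-c_1\omega\,dt+c_2\,dB,\qquad c_1\ge0,\quad c_2>0. \tag{18}
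$$

Here $Q$ solves (9), and $B$ is a standard Brownian motion in $(v_0^*)^\perp$ with respect to a filtration $(\mathcal F_t)$. The bound on $\|w\|$ is dropped. This target has continuous acceleration and ignores the vehicles.

**Theorem 4.** *Let the target obey (18). Let the vehicles have constant speeds greater than $V_0$, and progressively measurable steering inputs that are almost surely bounded on bounded intervals. Then, almost surely, $Pg_i=Pg_j$ at every positive time at which $r_i=r_j=0$. In particular, every simultaneous arrival obeys Snell's law.*

*Proof.* See Appendix C. ∎

**Proposition 1.** *If the maneuvers in (1) are restricted to be Lipschitz with a known constant $L$, then every pattern is attainable with all $b_i=0$, even for $\delta=0$.*

*Proof.* Apply Lemma 3 with $\lambda=0$, $u_{V,i}=0$ and $\zeta_i=\frac12\tau^2w$. The left side of (13) is at most $\frac12L\tau^2$, so the hypotheses hold for large $K$. Moreover, $\zeta_i(t_f)=0$. ∎

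Success against constant or sinusoidal maneuvers therefore does not show that a pattern is attainable against all bounded maneuvers.

## 5. Numerical examples

Table 1 evaluates (5) for planar patterns with $V_0=100$ m/s. Angles are signed and measured from the target's velocity. Put $S_i=(V_i^2-V_0^2\sin^2\psi_i)^{1/2}$. The signed lateral component of $g_i$ is then $\sin\psi_i/S_i$, and

$$
\|g_i\|=\frac{V_i}{S_i\,(S_i-V_0\cos\psi_i)}.
$$

**Table 1.** Least common throttle bound.

| Approach angles (deg) | Speeds (m/s) | $b^*/a$ |
|---|---|---|
| 30, 150 | 200, 200 | 0 |
| 90, −90 | 200, 200 | 0.866 |
| 30, 90, 150 | 200, 200, 200 | 0.308 |
| 30, 90, 150 | 200, 400, 200 | 0 |
| 185, −85, 5, 95 | 200 each | 0.862 |

The third and fourth rows show that a suitable choice of cruise speeds can remove the need for throttle. The last row uses the four terminal directions of the example in [1], here with nonzero closing speeds. That pattern needs a throttle authority of about 86% of the target's lateral acceleration, however large the steering bound is.

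## 6. Conclusion

In this paper, we characterized the patterns in which faster vehicles can arrive simultaneously around a maneuvering constant-speed target, given exact measurements and a free terminal time. The criterion is pairwise, gives the exact throttle threshold, and reduces to Snell's law at constant speed. Below the threshold, the optimal error has order $\beta^3/A^4$ for large $A$. We have not optimized the required steering bound or the constants in this error law. Those questions, and the case of vehicles slower than the target, remain open.

## Appendix A. Proof of Theorem 1(ii) and of the lower bound in Theorem 2

Relabel the vehicles so that $\beta=\beta_{12}(v^*)>0$. Choose $\delta_0>0$ such that $D(v)\le2\delta_0$ implies $\beta_{12}(v)\ge\beta/2$ and $V_l\in[V_-,V_+]$ for all $l\ge1$.

*Step 1. A longitudinal identity.* Let $T=t+h$, with $h>0$ and $V_l(t)>V_0$. We have

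$$
e_l(t)\cdot v_l(s)=V_l(s)\big(1-\tfrac12\|e_l(s)-e_l(t)\|^2\big).
$$

Integrate $e_l(t)\cdot\dot r_l$ over $[t,T]$ and divide by $V_l(t)-e_l(t)\cdot v_0(t)$. With $g_l$ evaluated at $t$, the result is

$$
g_l\cdot r_l(T)=g_l\cdot r_l(t)+h+\int_t^T(T-s)\big[\|g_l\|u_{V,l}(s)-g_l\cdot w(s)\big]ds-\|g_l\|W_l, \tag{19}
$$

where

$$
W_l=\tfrac12\int_t^TV_l(s)\|e_l(s)-e_l(t)\|^2ds.
$$

Put $E=\max_{l}\int_t^T\|u_{\theta,l}\|^2ds$. If the speeds lie in $[V_-,V_+]$, the Cauchy–Schwarz inequality gives $\|e_l(s)-e_l(t)\|^2\le(s-t)E/V_-^2$. Hence

$$
0\le W_l\le C_2h^2E,\qquad C_2=\frac{V_+}{4V_-^2}. \tag{20}
$$

*Step 2. One evasive turn.* Suppose that $D\le2\delta_0$ on $[t,T]$. At time $t$, put

$$
Z=g_1\cdot r_1-g_2\cdot r_2,\qquad \gamma=P(g_1-g_2).
$$

Since $\beta_{12}>0$, we have $\gamma\ne0$. The *evasive turn at $t$* is the circular motion with initial acceleration

$$
w_0=-\operatorname{sgn}(Z)\,a\gamma/\|\gamma\|,\qquad \operatorname{sgn}0=1.
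$$

Suppose that the target holds this turn until $T-h'$ and then maneuvers arbitrarily. During the turn, $\|w(s)-w_0\|\le a^2(s-t)/V_0$. Afterwards, $\|w(s)-w_0\|\le2a$. Therefore

$$
\Big\|\int_t^T(T-s)\big(w(s)-w_0\big)\,ds\Big\|\le\frac{a^2h^3}{6V_0}+ah'^2.
$$

Subtract (19) for $l=2$ from (19) for $l=1$. The terms $h$ cancel, and the choice of sign gives

$$
\big|Z-\tfrac12h^2\gamma\cdot w_0\big|\ge\tfrac12a\|\gamma\|h^2.
$$

The throttles contribute at most $\frac12h^2(b_1\|g_1\|+b_2\|g_2\|)$. Dividing by $\|g_1\|+\|g_2\|$ and using $\beta_{12}\ge\beta/2$, we obtain

$$
\max_{l=1,2}\|r_l(T)\|\ge h^2\Big(\frac\beta4-C_2E-\frac{a^2h}{6V_0}\Big)-ah'^2. \tag{21}
$$

*Step 3. Construction of the maneuver.* Fix a strategy. Define the continuous function

$$
\rho(t)=\max\big\{\|r_1(t)\|,\ \|r_2(t)\|,\ (D(v(t))-\delta_0)_+^3\big\},
$$

which is positive at $t=0$. Choose $\alpha\in(0,1)$ with

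$$
a\,(8\alpha m_+/m_-)^2\le\beta/8.
$$

Fix $\ell_0>0$, and call the numbers $\ell_0\alpha^k$, $k\in\mathbb Z$, *levels*.

The target flies straight until the first time $t_1$ at which $\rho$ equals a level. Given $t_k$, let $t_{k+1}$ be the first later time at which $\rho$ equals a different level. At each $t_k$, the target starts the evasive turn if $D\le2\delta_0$, and flies straight otherwise. It holds this choice until $t_{k+1}$.

This rule defines a maneuver against the given strategy. To find $t_{k+1}$, use the strategy's response to the maneuver that holds the $k$th choice forever. By causality, changing that maneuver after $t_{k+1}$ does not change the earlier motion.

Put $t_\infty=\lim t_k$, with $t_\infty=\infty$ if there are only finitely many decisions. If $t_\infty<\infty$, the target flies straight afterwards. In that case $\rho(t_\infty)=0$, because $\rho$ is continuous and consecutive values $\rho(t_k)$ have ratio $\alpha^{\pm1}$.

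*Step 4. Every close approach is preceded by an evasive turn.* Let $T\le t_\infty$ be finite, with $D(v(T))\le\delta_0$. Put $\mu=\rho(T)=\max_{l=1,2}\|r_l(T)\|$ and

$$
\operatorname{osc}(t)=\max_{0\le l\le n}\ \sup_{t\le s\le T}\|v_l(s)-v_l(T)\|.
$$

Let $\ell<\rho(0)$ be a level with $\mu\le\alpha\ell/2$, and put $H=4\ell/(\alpha m_-)$. Assume that $H\le T$ and that, for $T-H\le t\le T$,

$$
\operatorname{osc}(t)\le\min\{\delta_0,m_-/4\},\qquad \operatorname{osc}(t)^3\le m_+(T-t). \tag{22}
$$

Then $D\le2\delta_0$ on this interval, and the relative speeds lie in $[m_-,m_+]$. It follows that

$$
\tfrac12m_-(T-t)-\mu\le\rho(t)\le m_+(T-t)+\mu. \tag{23}
$$

The values $\rho(t_k)$ start at or above $\ell$ and move between neighboring levels. By uniform continuity of $\rho$, only finitely many decisions before $T$ occur at level $\ell$, and there is at least one. Let $t_k$ be the last of them.

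Since $\rho(T)<\alpha\ell$, we have $t_{k+1}<T$, $\rho(t_{k+1})=\alpha\ell$, and $\rho<\ell/\alpha$ on $[t_k,T]$. On the other hand, (23) gives $\rho(T-H)>\ell/\alpha$. Hence $t_k>T-H$, and the target starts an evasive turn at $t_k$.

For $h=T-t_k$ and $h'=T-t_{k+1}$, (23) yields

$$
\frac{\ell}{2m_+}\le h\le\frac{4\ell}{m_-},\qquad h'\le\frac{4\alpha\ell}{m_-}\le\frac{8\alpha m_+}{m_-}\,h.
$$

By (21) and the choice of $\alpha$,

$$
\mu\ge h^2\Big(\frac\beta8-C_2E-\frac{a^2h}{6V_0}\Big). \tag{24}
$$

*Step 5. Finite energy.* Suppose that $\rho(T)=0$ at a finite time $T\le t_\infty$. Then $T>0$, and square integrability gives $\operatorname{osc}(t)=O(\sqrt{T-t})$. Step 4 therefore applies to every sufficiently small level $\ell$.

As $\ell\to0$, both $h$ and $E$ tend to zero. The right side of (24) becomes positive while $\mu=0$, a contradiction. Thus $t_\infty=\infty$ and $\rho$ never vanishes. This proves Theorem 1(ii).

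*Step 6. Bounded steering.* Let $A\ge\max\{a,b_1,\dots,b_n\}$, put $C_3=C_2+1/(6V_0)$, and choose

$$
\ell=\ell_0=\frac{m_-\beta}{64C_3A^2}.
$$

Consider any $T$ with $D(v(T))\le\delta_0$ and $\mu\le\alpha\ell_0/2$. Since $r_1(0)\ne0$ and $\|\dot r_1(t)\|\le V_1^*+b_1t+V_0$, such times are bounded below by a positive constant for all large $A$.

We also have $H=O(A^{-2})$ and $\operatorname{osc}(t)\le2A(T-t)$. All assumptions of Step 4 therefore hold for large $A$, uniformly in the strategy and in $T$.

Now $E\le A^2h$ and $h\le\beta/(16C_3A^2)$. By (24),

$$
\mu\ge\frac{\beta h^2}{16}\ge\frac{\beta\ell_0^2}{64m_+^2}=\frac{m_-^2}{2^{18}C_3^2m_+^2}\,\frac{\beta^3}{A^4}.
$$

If instead $\mu>\alpha\ell_0/2$, the same bound holds for large $A$, because $\ell_0$ has order $A^{-2}$. This proves the lower bound in Theorem 2. ∎

## Appendix B. Proof of Lemma 2

Write $V=V_i^*$. Turning with radius at least $V/K$ requires lateral acceleration at most $VK\le A$.

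*Step 1. Paths of prescribed duration.* We use paths made of arcs and segments, as in [14]. The vehicle can return to its current position with any new heading as follows. In a plane containing both headings, take the two left-turn circles of radius $V/K$ tangent to those headings at the current position. Follow the first circle, then the common tangent parallel to the line of centers, and then the second circle. The length is at most $(4\pi+2)V/K$.

Two such maneuvers and one segment join any two poses at positions $x,x'$, with length at most $\|x-x'\|+(8\pi+4)V/K$. One additional full circle adds any length of at least $2\pi V/K$. Since $10\pi+4<36$, the vehicle can reach, in time exactly $h$ and with any final heading, every point within distance

$$
\ell=Vh-36V/K\ \ge\ (V_0+m_-/2)\,h.
$$

*Step 2. Repeated prediction.* For $\tau=\varepsilon/K$ and $\zeta_i=0$, the condition $\chi=0$ means

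$$
x_i=x_0+o_i+Qp,\qquad e_i=Qe',
$$

for constant vectors $p$ and $e'$. By (11), $\|p\|\le3V/K\le m_-h/4$ and $e'\cdot e_i^*=\sqrt{1-\varepsilon^2}$.

At time $kh$, use the current data to compute

$$
\hat x_k=x_0+hv_0+o_i+Qp,\qquad \hat e_k=Qe'.
$$

During the next $h$ time units, the vehicle moves to the point nearest to $\hat x_k$ within distance $\ell$, and it ends with heading $\hat e_k$.

Let $\mu_k=\|x_i((k+1)h)-\hat x_k\|$. Since $\|\hat x_k-\hat x_{k-1}\|\le V_0h+O(K^{-2})$, for large $K$ we have

$$
\mu_0\le(\|r_i(0)\|-m_-h/4)_+,\qquad \mu_k\le(\mu_{k-1}-m_-h/4)_+.
$$

Thus the vehicle is exactly at the predicted pose at every time $t_0$ named in the lemma.

*Step 3. Prediction error.* Over one interval, the prediction errs by $O(K^{-2})$ in position and by $O(K^{-1})$ in heading. In (11), the position scales are $V\varepsilon^3/K$ and $V\varepsilon^2/K$, and the heading scale is $\varepsilon$. Hence the coordinates are defined and $\|\chi\|=O(1/K)$. ∎

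## Appendix C. Proof of Theorem 4

Fix $i\ne j$ and a rational number $t_*\ge0$. Define the stopping times

$$
t_k=\inf\{t\ge t_*:\ \|r_i(t)\|\le2^{-k}\}.
$$

On $\{t_k<\infty\}$, evaluate the following quantities at $t_k$:

$$
h_k=\frac{2^{-k}}{\|v_i-v_0\|},\qquad \gamma_k=P(g_i-g_j),\qquad Z_k=g_i\cdot r_i-g_j\cdot r_j.
$$

Set

$$
N_k=Z_k-\gamma_k\cdot Q(t_k)\int_0^{h_k}(h_k-s)\,\omega(t_k+s)\,ds.
$$

*Step 1. The variable $N_k$ is rarely small.* Conditionally on $\mathcal F_{t_k}$, the variable $N_k$ is Gaussian. Since $Q(t_k)^\top\gamma_k\perp v_0^*$, solving (18) shows that its variance is at least

$$
c_2^2\,\|\gamma_k\|^2e^{-2c_1h_k}\,h_k^5/20.
$$

Also $h_k\le2^{-k}/(V_i-V_0)$. The event

$$
\mathcal E_k=\{t_k<\infty,\ \|\gamma_k\|\ge1/k,\ |N_k|\le kh_k^3\}
$$

therefore has probability $O(k^22^{-k/2})$. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_k$ occur. This holds simultaneously for all pairs $i,j$ and all rational $t_*$.

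*Step 2. Simultaneous arrival makes $N_k$ small.* Take a sample path with $r_i(T)=r_j(T)=0$ and $Pg_i(T)\ne Pg_j(T)$, where $T>0$. The zeros of $r_i$ are isolated, because $\dot r_i$ is continuous and nonzero. Choose a rational $t_*<T$ such that $[t_*,T)$ contains no zero.

Then $t_k\uparrow T$, and $\|r_i(t_k)\|=2^{-k}$ for large $k$. The accelerations are bounded near $T$, so $T-t_k=h_k+O(h_k^2)$. Here and below, the constants may depend on the path.

In (19) we now have $u_{V,l}=0$ and $W_l=O(h_k^3)$. Subtracting the identities for $i$ and $j$ gives

$$
Z_k-(g_i-g_j)(t_k)\cdot\int_{t_k}^T(T-s)\,Q(s)\omega(s)\,ds=O(h_k^3).
$$

Replacing $Q(s)$ by $Q(t_k)$, and $T$ by $t_k+h_k$, changes the integral by $O(h_k^3)$. Hence $N_k=O(h_k^3)$.

Since $\gamma_k$ has a nonzero limit, $\mathcal E_k$ occurs for all large $k$. By Step 1, such paths form a null set. ∎
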